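\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Globally Optimal MARL with General Utilities:\\ A Sharp Threshold in the Influence of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

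\begin{document}
\maketitle

\begin{abstract}
Decentralized actor-critic methods for cooperative multi-agent reinforcement learning (MARL) with general utilities converge to stationary points. We find a sharp threshold below which all such points are globally near-optimal. It involves the horizon $H=1/(1-\gamma)$ and the \emph{influence} $I$, the sum over agents of the $\chi^2$-divergence by which one action can shift that agent's noisy contribution to the next state. Coupling through the state is unrestricted. For concave local utilities, every first-order stationary product policy is within $I\sqrt H$ of the best centralized policy. A decentralized shadow reward actor-critic reaches error $2I\sqrt H+\epsilon$ in $\tilde{\cO}((1+IH)/\epsilon^2)$ updates (Theorem \ref{thm:main}), using a number of samples polynomial in the number of agents (Corollary \ref{cor:samples}). The term $I\sqrt H$ is tight, and at $I=H^{-1/2+c}$ it is NP-hard to approximate the optimum to any nontrivial constant accuracy (Theorem \ref{thm:lower}). The threshold $H^{-1/2}$ lies far above the level $1/H$ at which a team can already control the outcome. In particular, for controlled diffusions and jump processes the loss at spurious stationary points vanishes with the time step (Corollary \ref{cor:time}, Theorem \ref{thm:additive}).
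\end{abstract}

\section{Introduction}\label{sec:intro}

The cumulative return in reinforcement learning (RL) is a linear function of the state-action occupancy measure. Exploration, imitation and safety lead to concave functions of that measure, known as \emph{general utilities}. For a single agent, the occupancy measures form a convex set, and this allows local methods to find a global optimum \cite{hazan,variational,barakat25}.

Zhang, Bedi, Wang and Koppel \cite{dsac} brought general utilities to teams. Each agent holds a private utility of its own marginal occupancy measure, observes the global state, and randomizes independently. Their algorithm, DSAC, treats the gradient of each utility as a ``shadow reward'' and converges to a stationary point. They deduce global optimality under a hypothesis from \cite{variational}, which requires the policy parameters to map onto a convex set of occupancy measures. Product policies do not satisfy this in general, and a team can be trapped where only a joint change of actions would help. Later results for general utilities therefore guarantee stationarity or Nash equilibrium \cite{ying,gemp,barakat26}. Even for cumulative returns, global guarantees impose structure such as weak coupling, or let agents condition on each other's current actions (Table \ref{table:intro}).

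We use a different property, which is typical of noisy physical systems such as navigating robots. An action held for a short time changes the law of the next state only slightly, however strongly the agents' states interact. We measure this change by the influence $I$ (Definition \ref{def:influence}). Two scales then appear. A value function with range $[0,1]$ fluctuates by about $H^{-1/2}$ per step. Actions tilt this fluctuation by a factor $\sqrt I$, so their effect over the horizon is $\sqrt{IH}$. The part of that effect which needs two agents to move at once has a factor $I$ in place of $\sqrt I$, and totals $I\sqrt H$. Hence in the window
\[
1/H\ \ll\ I\ \ll\ 1/\sqrt H
\]
the team can control the outcome but should gain little from simultaneous coordination. The obstacle to a proof is that the fluctuations of the \emph{current} value function must be controlled along trajectories of the \emph{optimal} policy. In this window the two trajectory laws can be nearly singular. We overcome this with a performance difference inequality that contains a negative variance term.

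\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Objective & Guarantee & Main structural requirement\\
\midrule
\cite{dsac} & general utility & stationary point & none\\
\cite{leonardos,ding,barakat26} & return or concave utility & Nash equilibrium & common payoff or potential\\
\cite{lpi} & regularized return & near global optimum & weak coupling, strong regularization\\
\cite{zhao} & return & global optimum & agents choose actions in sequence\\
This work & concave utility & within $\cO(I\sqrt H)$ of global optimum & noisy actions\\
\bottomrule
\end{tabular}
\caption{Guarantees for cooperative MARL.}\label{table:intro}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item Every stationary point is within $I\sqrt H$ of the best centralized policy. We assume no mixing, coverage, regularization or locality (Theorem \ref{thm:main}(i)).
\item A decentralized shadow reward method attains this level up to a factor of two. Its iteration count is independent of the number of states, and its sample complexity is polynomial in the number of agents (Theorem \ref{thm:main}(ii), Corollary \ref{cor:samples}).
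\item The exponent $1/2$ is sharp for the landscape and for computation. At $I=H^{-1/2-c}$ independent updates have vanishing error. At $I=H^{-1/2+c}$ it is NP-hard to tell an optimum near $1$ from an optimum near $0$ (Theorem \ref{thm:lower}).
\item For systems with time step $h$ the loss is $\cO(\sqrt h)$. For additive Gaussian noise it is $\cO(h\log(1/h))$, even when forces and policies are discontinuous (Section \ref{sec:time}).
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

Consider a Markov decision process (MDP) with $N$ agents, a finite or Borel state space $\cS$, and finite joint action space $\cA=\cA_1\times\dots\times\cA_N$. Let $K=\max_i|\cA_i|\ge2$. The initial law is $\xi$ and the discount factor is $\gamma\in[1/2,1)$. We write
\[
\alpha=1-\gamma,\qquad H=1/\alpha .
\]
All maps are assumed measurable.

\paragraph{Policy Factorization.} A \emph{product policy} has the form $\pi(a|s)=\prod_i\pi_i(a_i|s)$. These are the policies that agents learn and execute. We compare them with \emph{arbitrary} policies, which may be centralized, correlated and history dependent. The word ``stationary'' always refers to a first-order optimality condition.

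\paragraph{Local Occupancy Measure.} The normalized occupancy measure of a policy is
\[
\lambda^\pi=\alpha\sum_{t\ge0}\gamma^t\,\PP^\pi\big((s^t,a^t)\in\cdot\,\big),
\]
and $d^\pi$ is its state marginal. Agent $i$ has a map $o_i:\cS\times\cA_i\to\cX_i$ into a finite set. Its local occupancy measure $\lambda_i^\pi$ is the law of $o_i(s,a_i)$ under $\lambda^\pi$. In \cite{dsac}, $o_i$ returns the local state and action. It may also return a grid cell, a collision indicator or, for finite $\cS$, the whole pair $(s,a_i)$.

\paragraph{Local Utility.} Agent $i$ holds a private function $F_i$ on the probability simplex over $\cX_i$. The team utility and its optimum are
\begin{equation}\label{eq:objective}
R(\pi)=\frac1N\sum_{i=1}^NF_i(\lambda^\pi_i),\qquad R^*=\sup_{\pi\ \text{arbitrary}}R(\pi).
\end{equation}

\paragraph{Signals and Influence.} Given $(s,a)$, the agents emit independent \emph{signals} $z_i\sim P_i(\cdot|s,a_i)$. The next state is then drawn from an arbitrary kernel $\Phi(\cdot|s,z_1,\dots,z_N)$. A signal may be the force that a noisy actuator delivers. For factored dynamics it is simply the agent's next local state. The learners need not observe the signals or know $P_i$ and $\Phi$.

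\begin{defn}[Influence]\label{def:influence}
Let $\chi^2(P\|P')=\int(dP/dP'-1)^2dP'$, which is infinite unless $P\ll P'$. The MDP has influence at most $I=\sum_iI_i$, where $I_i>0$, if
\[
\chi^2\big(P_i(\cdot|s,b)\,\big\|\,P_i(\cdot|s,b')\big)\le I_i\qquad\text{for all } i,\ s\in\cS\text{ and } b,b'\in\cA_i .
\]
\end{defn}

The definition compares actions at the \emph{same} state. It does not restrict how $P_i$ depends on the other agents' states, or how $\Phi$ combines the signals.

\section{Elements of the Method}\label{sec:algorithm}

\subsection{Shadow Rewards and Local Critics}

Local rewards $r_i\in[0,1]^{\cX_i}$ define the team reward $r(s,a)=\frac1N\sum_ir_i(o_i(s,a_i))$. For a product policy $\pi$, define the normalized value functions
\[
V(s)=\alpha\,\EE^\pi\Big[\sum_{t\ge0}\gamma^tr(s^t,a^t)\,\Big|\,s^0=s\Big],\qquad
Q(s,a)=\alpha r(s,a)+\gamma\,\EE[V(s')|s,a].
\]
Both take values in $[0,1]$. The \emph{local critic} of agent $i$ is $Q_i(s,b)=\EE_{a_{-i}\sim\pi_{-i}(\cdot|s)}Q(s,b,a_{-i})$. We also use the advantages and the one-step variance
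\[
A(s,a)=Q(s,a)-V(s),\qquad A_i(s,b)=Q_i(s,b)-V(s),\qquad \sigma^2(s,a)=\Var[V(s')|s,a].
\]

\begin{defn}[Stationarity]
The shadow reward of $\pi$ \cite{dsac} is given by $r_i=\nabla F_i(\lambda_i^\pi)$. With this reward, the stationarity gap is
\[
\cG(\pi)=H\,\EE_{s\sim d^\pi}\sum_i\max_{b\in\cA_i}A_i(s,b)\ \ge\ 0 .
\]
We call $\pi$ a stationary point if $\cG(\pi)=0$.
\end{defn}

For differentiable utilities, the policy gradient theorem shows that $\cG(\pi)$ is the largest derivative of $R$ in a feasible direction $(\pi_i'-\pi_i)_{i\le N}$. Thus all local maxima and all Nash equilibria are stationary points.

\subsection{The Interaction Error}

Independent updates act on $\sum_iA_i(s,a_i)$, whereas global optimality depends on $A(s,a)$. To describe the difference, fix $s$ and write $\EE_a$, $\EE_\pi$ and $\EE_{a_i,\pi_{-i}}$ for expectations over the next state under the indicated actions. For a bounded function $\varphi$ on $\cS$, let
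\[
\cD_{s,a}\varphi=\EE_a\varphi-\EE_\pi\varphi-\sum_i\big(\EE_{a_i,\pi_{-i}}\varphi-\EE_\pi\varphi\big).
\]
The team reward is additive in the actions, so
\begin{equation}\label{eq:decomp}
A(s,a)=\sum_iA_i(s,a_i)+\gamma\,\cD_{s,a}V .
\end{equation}
This is where we use that each utility depends on a local marginal.

\subsection{Tilted Shadow Reward Actor-Critic}

Algorithm \ref{alg} keeps the shadow reward step of DSAC. Its actor is an independent natural policy gradient step, multiplied by the state-dependent factor $1-\beta V(s)$. This factor matches the weight in Lemma \ref{lem:credit} below. For $T$ iterations we set
\begin{equation}\label{eq:params}
\kappa=I\sqrt H,\qquad \Lambda=\kappa^2+\frac{5(1+IH)\ln K}{T},\qquad \beta=\min\{1,\sqrt\Lambda\},\qquad \eta_i=\frac{\beta}{5(I_i+\alpha/N)} .
\end{equation}

\begin{algorithm2e}[t]
\caption{Tilted Shadow Reward Actor-Critic}\label{alg}
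\textbf{Input:} $T$ and the parameters \eqref{eq:params}. Let each $\pi_i^1(\cdot|s)$ be uniform.\\
\For{$k=1,\dots,T$, each agent $i$ in parallel}{
\textbf{Shadow reward.} Estimate $\lambda_i^{\pi^k}$ by a probability vector $\hat\lambda_i^k$ and set $r_i^k=\nabla F_i(\hat\lambda_i^k)$.\\
\textbf{Critic.} Estimate the local critic $Q_i^k$ of $(\pi^k,r^k)$ by $\hat Q_i^k:\cS\times\cA_i\to[0,1]$.\\
\textbf{Actor.} With $\hat V_i^k(s)=\sum_b\pi_i^k(b|s)\hat Q_i^k(s,b)$, set
\[
\pi_i^{k+1}(b|s)\ \propto\ \pi_i^k(b|s)\exp\Big(\eta_i\big(1-\beta\hat V_i^k(s)\big)\hat Q_i^k(s,b)\Big).
\]
}
\textbf{Output:} $\pi^k$ for one index $k$ chosen uniformly from $\{1,\dots,T\}$.
\end{algorithm2e}

\paragraph{Sampling and Information Exchange.} A \emph{rollout} follows $\pi^k$ and stops at an independent time, which equals $t$ with probability $\alpha\gamma^t$. Its expected length is $H$.
\begin{itemize}
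\item The estimate $\hat\lambda_i^k$ is the empirical law of $o_i$ at the last step of $B$ rollouts started from $\xi$.
\item For the critic of agent $i$, the team runs $n$ fresh rollouts. Each starts at a state $s$ drawn from a restart law $\nu$, with a uniformly random first action $b$ for agent $i$. The team reward $r^k$ at the last step has conditional mean $Q_i^k(s,b)$. Agent $i$ regresses it on features $\phi_i(s,b)$ by least squares and clips the fit to $[0,1]$.
\end{itemize}
Each regression target is an average of $N$ private numbers, which can be summed along a spanning tree of the communication graph. No utilities or policies are exchanged. An agent evaluates its policy at any state from its stored regression coefficients.

\section{Global Optimality and Sample Complexity}\label{sec:convergence}

We begin with the two standing assumptions.

\begin{assumption}\label{as:utility}
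Each $F_i$ is concave and has, at every point $\lambda$ of the simplex, a supergradient $\nabla F_i(\lambda)\in[0,1]^{\cX_i}$.
\end{assumption}

\begin{assumption}\label{as:influence}
The MDP has influence at most $I\le1/2$.
\end{assumption}

Adding a constant vector to a supergradient has no effect on the simplex. So any concave utility with bounded gradients satisfies Assumption \ref{as:utility} after rescaling. Smoothness is not needed. The assumption gives $|F_i(\lambda)-F_i(\lambda')|\le\frac12\|\lambda-\lambda'\|_1$, and therefore all differences of utilities are at most $1$.

The first lemma bounds the interaction error and the oscillation of the local critics by a variance. The variance is taken under an \emph{arbitrary} joint action $a$, which will later be the action of the optimal policy. We write $\osc$ for the maximum minus the minimum.

\begin{lemma}\label{lem:interaction}
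Under Assumption \ref{as:influence}, the following hold for every product policy, all local rewards, every $(s,a)$ and every bounded $\varphi$.
\begin{itemize}
\item[(i)] $|\cD_{s,a}\varphi|\le I\sqrt{\Var[\varphi(s')|s,a]}$.
\item[(ii)] $\displaystyle\sum_i\frac{(\osc Q_i(s,\cdot))^2}{I_i+\alpha/N}\le\alpha+10\gamma\,\sigma^2(s,a)$.
\end{itemize}
\end{lemma}

See Appendix \ref{app:interaction} for the proof. The usual performance difference identity gives no control of $\sigma$. Applying it to a slightly concave function of the value produces a negative variance term, at a small additive cost.

\begin{lemma}\label{lem:credit}
Let $\pi$ be a product policy, $\pi^*$ an arbitrary policy with occupancy measure $\lambda^*$, and $\beta\in(0,1]$. Put $w(s)=1-\beta V(s)$ and $\bar\sigma^2=\EE_{\lambda^*}\sigma^2(s,a)$. Then
\[
\ip{r,\lambda^*-\lambda^\pi}\le\frac\beta2+H\,\EE_{\lambda^*}\big[w(s)A(s,a)\big]-\frac{\beta\gamma}2H\bar\sigma^2 .
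\]
\end{lemma}

See Appendix \ref{app:credit} for the proof. The last term absorbs both the interaction error and the second-order error of the actor step. This gives the main theorem, proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:utility} and \ref{as:influence} hold.
\begin{itemize}
\item[(i)] Every stationary point $\pi$ satisfies
\[
R^*-R(\pi)\le I\sqrt H .
\]
Moreover, if $\pi$ is any product policy and $d^{\pi^*}\le C\,d^\pi$, then $R(\pi^*)-R(\pi)\le I\sqrt H+C\,\cG(\pi)$.
\item[(ii)] For every policy $\pi^*$, the iterates of Algorithm \ref{alg} satisfy
\[
\frac1T\sum_{k=1}^T\big(R(\pi^*)-R(\pi^k)\big)\le2I\sqrt H+4\sqrt{\frac{(1+IH)\ln K}{T}}+\frac1T\sum_{k=1}^T\mathcal E_k ,
\]
where the estimation error is
\[
\mathcal E_k=\frac1N\sum_i\|\hat\lambda_i^k-\lambda_i^{\pi^k}\|_1+4H\sum_i\EE_{s\sim d^{\pi^*}}\max_b|\hat Q_i^k(s,b)-Q_i^k(s,b)| .
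\]
\end{itemize}
\end{theorem}

Part (i) turns any guarantee on $\cG$, such as those for projected policy gradient, into a global guarantee. Part (ii) also restores hidden convexity approximately. Take exact estimates and $F_i(\lambda)=-\frac12\|\lambda-\lambda_i^{\pi^*}\|_1$. Then the local occupancy measures of any centralized policy lie within $2I\sqrt H$, in average total variation, of the set attained by product policies.

To count samples we need a condition on the critics.

\begin{assumption}\label{as:critic}
Agent $i$ has features $\phi_i(s,b)$ of dimension at most $d$ and norm at most $1$. For $s\sim\nu$ and uniform $b$, the smallest eigenvalue of $\EE[\phi_i\phi_i^\top]$ is at least $\mu>0$. Each $Q_i^k$ is within $W$, in the supremum norm, of a linear function of $\phi_i$.
\end{assumption}

\begin{corollary}[Sample complexity]\label{cor:samples}
Let Assumptions \ref{as:utility}, \ref{as:influence} and \ref{as:critic} hold, let $\epsilon\in(0,1)$, and put $X=\max_i|\cX_i|$. Choose
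\[
T=\Big\lceil\frac{144(1+IH)\ln K}{\epsilon^2}\Big\rceil,\qquad B=\Big\lceil\frac{9X}{\epsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{288\,dN^2H^2}{\mu\epsilon^2}\Big\rceil .
\]
Algorithm \ref{alg} uses $T(B+Nn)$ rollouts and returns a product policy $\hat\pi$ with
\[
R^*-\EE R(\hat\pi)\le2I\sqrt H+\epsilon+\frac{10NHW}{\sqrt\mu} .
\]
For finite $\cS$, one-hot features and uniform $\nu$ give $W=0$ and $d=1/\mu=|\cS|K$. Given a simulator and the supergradients, the running time is then polynomial in $N,|\cS|,K,X,H$ and $1/\epsilon$.
\end{corollary}

See Appendix \ref{app:samples} for the proof. The number $K^N$ of joint actions does not appear. Next we show that the exponent of $H$ cannot be improved, either by a better analysis or by another efficient algorithm.

\begin{theorem}[Sharpness]\label{thm:lower}
The following hold for finite MDPs with two actions per agent and linear utilities with values in $[0,1]$ that satisfy Assumptions \ref{as:utility} and \ref{as:influence}.
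\begin{itemize}
\item[(i)] For all $H\ge2$ and $I\in(0,1/2]$, there is a two-agent instance of influence at most $I$ with a local maximum $\pi$ such that
\[
R^*-R(\pi)\ge\tfrac14\tanh\big(I\sqrt H/22\big).
\]
\item[(ii)] Fix $c,\delta\in(0,1/2)$. Consider instances with $I\le H^{-1/2+c}$, given by an explicit simulator, with $|\cS|$ and $H$ written in unary. It is NP-hard to distinguish those in which some product policy has $R(\pi)\ge1-\delta$ from those with $R^*\le\delta$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm distinguishes them even when $I\le(\log_2H)^3/\sqrt H$.
\end{itemize}
\end{theorem}

See Appendix \ref{app:lower} for the proof. The instances in (ii) meet all the requirements of the finite case of Corollary \ref{cor:samples}. Their state space is small, so the hardness comes from coordination alone.

\section{Systems with a Small Time Step}\label{sec:time}

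Let $h$ be the time between decisions and $\tau\ge2h$ the physical horizon, so that $H=\tau/h$. In both models below, $I\le c_0h$ for a constant $c_0$ independent of $h$.

\paragraph{Controlled Diffusions.} Let $\zeta_i$ be independent standard Gaussian vectors, and let
\[
z_i=h\,u_i(s,a_i)+\sqrt h\,\zeta_i,\qquad s'=s+h\,u_0(s)+\sum_iM_i(s)z_i .
\]
The drift $u_0$ and the matrices $M_i$ are arbitrary. They may be discontinuous or degenerate, so the model allows inertia and contact forces. Suppose $\|u_i(s,b)-u_i(s,b')\|\le U_i$ and $h\sum_iU_i^2\le1/4$. The divergence in Definition \ref{def:influence} is at most $e^{hU_i^2}-1\le2hU_i^2$, so $c_0=2\sum_iU_i^2$.

\paragraph{Controlled Jump Processes.} Each agent independently moves to a new local state $y$ with probability $h\,q_i(y|s,a_i)$. Suppose its total rate is at most $q\le1/(2h)$, and changing its action changes each rate by a factor of at most $\varrho$. The jumps contribute at most $2\varrho qh$ to the divergence, and staying put contributes at most $2q^2h^2\le qh$. So $c_0=3N\varrho q$.

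\medskip
Substituting $I=c_0h$ in Theorem \ref{thm:main} gives the following.

\begin{corollary}[Vanishing time step]\label{cor:time}
Under Assumption \ref{as:utility}, if the influence is at most $c_0h\le1/2$, every stationary point is within $c_0\sqrt{h\tau}$ of $R^*$. With exact estimates, Algorithm \ref{alg} has expected error at most $2c_0\sqrt{h\tau}+\epsilon$ after $\lceil16(1+c_0\tau)\ln K/\epsilon^2\rceil$ iterations.
\end{corollary}

The iteration count does not depend on $h$. Neither does the total control $IH=c_0\tau$, which may be arbitrarily large. When the noise is additive and nondegenerate, it also smooths the value function across several steps, and the loss becomes almost linear in $h$.

\begin{theorem}[Additive noise]\label{thm:additive}
Let $s=(s_1,\dots,s_N)$ have Euclidean blocks of any dimensions, with
\[
s_i'=s_i+h\,u_i(s,a_i)+\sqrt h\,\zeta_i,\qquad\|u_i\|\le U_i .
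\]
Suppose $J=h\sum_iU_i^2\le1/16$ and Assumption \ref{as:utility} holds. For a universal constant $C$, put
\[
\kappa=C\,J\sqrt{1+JH}\,\ln H .
\]
Then every stationary point is within $2\kappa$ of $R^*$. If \eqref{eq:params} uses this $\kappa$ and $I_i=8hU_i^2$, Theorem \ref{thm:main}(ii) holds with $3\kappa$ in place of $2I\sqrt H$.
\end{theorem}

See Appendix \ref{app:additive} for the proof. For $U_i\le1$ and $\tau\ge1$ the loss is $\cO(N^{3/2}\sqrt\tau\,h\ln(\tau/h))$.

\section{Conclusions}

Among teams with influence $I$, stationarity implies approximate global optimality when $I\sqrt H$ is small, and independent shadow reward updates find such a policy efficiently. Slightly above this threshold the problem is intractable for every method. This gives a verifiable condition under which the global optimality sought in \cite{dsac} holds up to a tight error.

The results need noise, and they say nothing about deterministic dynamics. The algorithmic guarantee concerns Algorithm \ref{alg} with restarts, not DSAC itself, and we have not optimized its sample complexity. Theorem \ref{thm:lower} concerns the general model of Definition \ref{def:influence}. We do not claim that the rates in Section \ref{sec:time} are optimal for those special systems.

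\appendix
\section*{Appendix}

\section{Further Context}

\paragraph{Equilibrium and Optimality.} Barakat, Panageas and Varvitsiotis \cite{barakat26} prove gradient domination for concave utilities against deviations by \emph{one} agent. Theorem \ref{thm:main}(i) covers deviations by the whole team, at the additive cost $I\sqrt H$. Suboptimal stationary points of cooperative games are well known. A recent ergodic example appears in \cite{pitfalls}.

\paragraph{Exact Additivity.} If transitions are additive in the actions \cite{arat}, then $\cD_{s,a}=0$ and the team behaves like a single agent. Additive critics underlie value decomposition \cite{dou}, and they make a one-step product policy update globally optimal \cite[Appendix E.3]{unified}. In economics, asynchronous moves select the efficient outcome of pure coordination games \cite{lagunoff}, and Brownian noise with gradual adjustment yields a unique equilibrium in continuous time \cite{iijima}. These works anticipate the limit $h=0$ of Section \ref{sec:time}. Our results concern simultaneous moves in discrete time, where additivity fails. Expanding the kernel in total variation does not suffice there. For Gaussian signals the nonadditive part has size of order $h$ per step, so its sum over $\tau/h$ steps does not vanish.

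\paragraph{Techniques.} Lemma \ref{lem:interaction} uses Hoeffding's orthogonal decomposition \cite{hoeffding}. Lemma \ref{lem:credit} is related to the law of total variance in MDPs \cite{azar}, but holds along the trajectories of another policy. Sugaya and Wolitzky \cite{sugaya} combine $\chi^2$-divergence with a variance decomposition to bound unilateral incentives in repeated games. Their bound corresponds to the scale $\sqrt{IH}$, whereas we bound the interaction between deviations. Running exponential weights at each state is due to \cite{evendar}; see \cite{agarwal} for its relation to natural policy gradient. The need to rescale advantages as the time step shrinks is discussed in \cite{tallec}.

\section{Proof of Lemma \ref{lem:interaction}}\label{app:interaction}

\begin{proof}
Fix $(s,a)$. Norms and inner products are those of $L^2\big(\bigotimes_iP_i(\cdot|s,a_i)\big)$. Define
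\[
g_i^b=\frac{dP_i(\cdot|s,b)}{dP_i(\cdot|s,a_i)}-1,\qquad g_i=\sum_b\pi_i(b|s)g_i^b .
\]
These functions depend only on $z_i$, have mean zero, and have squared norm at most $I_i$. By independence, the products $g_S=\prod_{i\in S}g_i$, for $S\subseteq\{1,\dots,N\}$, are orthogonal, and $\|g_S\|^2\le\prod_{i\in S}I_i$. The signals have density $\Pi=\prod_j(1+g_j)$ under $\pi$. Under $(b,\pi_{-i})$ they have density $(1+g_i^b)\Pi_{-i}$, where $\Pi_{-i}=\prod_{j\ne i}(1+g_j)$. Note that $g_i^{a_i}=0$.

\textbf{1. Proof of (i).} Let $f(z)=\int\varphi\,d\Phi(\cdot|s,z)-\EE_a\varphi$. Then $f$ has mean zero and $\|f\|^2\le\Var[\varphi(s')|s,a]$. Since $\Pi=\sum_Sg_S$ and $\Pi-\Pi_{-i}=\sum_{S\ni i}g_S$,
\[
\cD_{s,a}\varphi=\Big\langle f,\ 1-\Pi+\sum_i(\Pi-\Pi_{-i})\Big\rangle=\Big\langle f,\ \sum_{|S|\ge2}(|S|-1)g_S\Big\rangle .
\]
We have $\sum_{|S|=m}\prod_{i\in S}I_i\le I^m/m!$. So for $I\le1/2$ the squared norm of the last sum is at most
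\[
\sum_{m\ge2}\frac{(m-1)^2I^m}{m!}\le4I^2\sum_{m\ge2}\frac{(m-1)^2}{2^m\,m!}=(3\sqrt e-4)I^2\le I^2 .
\]
The Cauchy--Schwarz inequality gives (i).

\textbf{2. Proof of (ii).} Take $\varphi=V$, so that $\|f\|\le\sigma(s,a)$. Let $D_i$ be the oscillation of $b\mapsto\ip{f,(1+g_i^b)\Pi_{-i}}$. Then
\[
\osc Q_i(s,\cdot)\le\alpha/N+\gamma D_i .
\]
Also $D_i=\ip{f,\delta_i\Pi_{-i}}$, where $\delta_i=g_i^b-g_i^{b'}$ for suitable $b,b'$. The function $\delta_i$ has mean zero, $\|\delta_i\|^2\le4I_i$ and $|\ip{\delta_i,g_i}|\le2I_i$. Independence gives $\|\delta_i\Pi_{-i}\|^2\le4e^II_i$ and, for $i\ne j$,
\[
|\ip{\delta_i\Pi_{-i},\delta_j\Pi_{-j}}|=|\ip{\delta_i,g_i}\ip{\delta_j,g_j}|\prod_{l\ne i,j}(1+\|g_l\|^2)\le4e^II_iI_j .
\]
Put $Z=\sum_iD_i^2/I_i$. Since $(\sum_iD_i)^2\le IZ$,
\[
\Big\|\sum_i\frac{D_i}{I_i}\delta_i\Pi_{-i}\Big\|^2\le4e^I\Big(Z+\Big(\sum_iD_i\Big)^2\Big)\le4e^I(1+I)Z\le10Z .
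\]
The inner product of this sum with $f$ equals $Z$. Hence $Z\le\sigma\sqrt{10Z}$, that is, $Z\le10\sigma^2$. Finally,
\[
\frac{(\alpha/N+\gamma D_i)^2}{\alpha/N+I_i}\le\frac\alpha N+\frac{\gamma^2D_i^2}{I_i}
\]
by Cauchy--Schwarz. Summing over $i$ proves (ii).
\end{proof}

\section{Proof of Lemma \ref{lem:credit}}\label{app:credit}

\begin{proof}
For any policy $\pi^*$ and bounded $\varphi$, telescoping the definition of $\lambda^*$ gives
\begin{equation}\label{eq:flow}
\EE_{\lambda^*}\big[\gamma\,\EE_a\varphi-\varphi(s)\big]=-\alpha\,\EE_\xi\varphi .
\end{equation}
Let $\psi(v)=v-\beta v^2/2$. Fix $(s,a)$ and write $v=V(s)$, $V'=V(s')$ and $w=w(s)=\psi'(v)$. We have the identities
\[
\psi(V')=\psi(v)+w(V'-v)-\tfrac\beta2(V'-v)^2,\qquad \gamma\,\EE_a[V'-v]=A-\alpha(r-v).
\]
Therefore
\begin{align*}
\gamma\,\EE_a\psi(V')-\psi(v)&=wA-\alpha\big[\psi(v)+w(r-v)\big]-\tfrac{\beta\gamma}2\EE_a(V'-v)^2\\
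&\le wA-\alpha\big(r-\tfrac\beta2\big)-\tfrac{\beta\gamma}2\sigma^2 .
\end{align*}
The inequality uses concavity, which gives $\psi(v)+w(r-v)\ge\psi(r)\ge r-\beta/2$. Now average over $\lambda^*$. By \eqref{eq:flow}, the left side averages to
\[
-\alpha\,\EE_\xi\psi(V)\ge-\alpha\,\EE_\xi V=-\alpha\ip{r,\lambda^\pi}.
\]
Dividing by $\alpha$ and rearranging proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix $\pi^*$. Since $0\le w\le1$, Lemma \ref{lem:credit} and \eqref{eq:decomp} give
\begin{equation}\label{eq:master}
\ip{r,\lambda^*-\lambda^\pi}\le\frac\beta2+H\,\EE_{\lambda^*}\Big[w\sum_iA_i(s,a_i)\Big]+\gamma H\,\EE_{\lambda^*}|\cD_{s,a}V|-\frac{\beta\gamma}2H\bar\sigma^2 .
\end{equation}
We use Lemma \ref{lem:interaction}(i) only through its consequence
\begin{equation}\label{eq:average}
H\,\EE_{\lambda^*}|\cD_{s,a}V|\le\kappa\sqrt H\,\bar\sigma,\qquad\kappa=I\sqrt H .
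\end{equation}

\textbf{1. Proof of (i).} The claim is trivial if $\kappa>1$. Otherwise take $\beta=\kappa$, and let $r$ be the shadow reward of $\pi$. Concavity gives $R(\pi^*)-R(\pi)\le\ip{r,\lambda^*-\lambda^\pi}$. By \eqref{eq:average}, the last two terms of \eqref{eq:master} sum to at most $\kappa^2/(2\beta)=\kappa/2$. Since $\max_bA_i(s,b)\ge0$,
\begin{equation}\label{eq:domination}
R(\pi^*)-R(\pi)\le\kappa+H\,\EE_{s\sim d^{\pi^*}}\sum_i\max_bA_i(s,b).
\end{equation}
This proves the statement involving $C$.

Finite influence implies that, at each state, the next-state laws of all joint actions have the same null sets. By induction on $t$, the law of $s^t$ under $\pi^*$ is absolutely continuous with respect to its law under $\pi$. Hence $d^{\pi^*}\ll d^\pi$. If $\cG(\pi)=0$, the nonnegative integrand in \eqref{eq:domination} vanishes $d^\pi$-almost everywhere, and so also $d^{\pi^*}$-almost everywhere. Taking the supremum over $\pi^*$ completes (i).

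\textbf{2. Proof of (ii).} Superscript $k$ marks quantities defined by the policy $\pi^k$ and the reward $r^k$. The supergradient inequality at $\hat\lambda_i^k$ and the Lipschitz property of $F_i$ give
\begin{equation}\label{eq:linearize}
R(\pi^*)-R(\pi^k)\le\ip{r^k,\lambda^*-\lambda^{\pi^k}}+\frac1N\sum_i\|\hat\lambda_i^k-\lambda_i^{\pi^k}\|_1 .
\end{equation}

Fix $s$ and $i$. Let $p_k=\pi_i^k(\cdot|s)$ and $e_i^k(s)=\max_b|\hat Q_i^k(s,b)-Q_i^k(s,b)|$. Define
\[
Y_k(b)=w^k(s)Q_i^k(s,b),\qquad\hat Y_k(b)=\big(1-\beta\hat V_i^k(s)\big)\hat Q_i^k(s,b).
\]
Then $\|\hat Y_k-Y_k\|_\infty\le2e_i^k(s)$. Unrolling the actor update, and using $p_1(b)\ge1/K$ and $p_{T+1}(b)\le1$, gives
\[
\sum_k\hat Y_k(b)\le\frac{\ln K}{\eta_i}+\sum_k\frac1{\eta_i}\ln\ip{p_k,e^{\eta_i\hat Y_k}} .
\]
Replacing $\hat Y_k$ by $Y_k$ changes the $k$th term on each side by at most $2e_i^k(s)$. Hoeffding's lemma bounds $\eta_i^{-1}\ln\ip{p_k,e^{\eta_iY_k}}$ by $\ip{p_k,Y_k}+\eta_i(\osc Y_k)^2/8$. Since $Y_k(b)-\ip{p_k,Y_k}=w^k(s)A_i^k(s,b)$,
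\[
\sum_kw^k(s)A_i^k(s,b)\le\frac{\ln K}{\eta_i}+\frac{\eta_i}8\sum_k(\osc Q_i^k(s,\cdot))^2+4\sum_ke_i^k(s).
\]
For any joint action $a$, set $b=a_i$ and sum over $i$. By \eqref{eq:params} and Lemma \ref{lem:interaction}(ii),
\begin{equation}\label{eq:regret}
\sum_kw^k(s)\sum_iA_i^k(s,a_i)\le\frac{5(I+\alpha)\ln K}\beta+\sum_k\Big[\frac{\beta\alpha}{40}+\frac{\beta\gamma}4\sigma^k(s,a)^2+4\sum_ie_i^k(s)\Big].
\end{equation}
Also, \eqref{eq:average} gives
\[
\gamma H\,\EE_{\lambda^*}|\cD_{s,a}V^k|\le\frac{\kappa^2}\beta+\frac{\beta\gamma}4H(\bar\sigma^k)^2 .
\]
Average \eqref{eq:master} over $k$ and insert these two bounds. The variance terms cancel. Together with \eqref{eq:linearize}, this gives
\[
\frac1T\sum_k\big(R(\pi^*)-R(\pi^k)\big)\le\frac{21}{40}\beta+\frac\Lambda\beta+\frac1T\sum_k\mathcal E_k .
\]
If $\Lambda\le1$, the first two terms equal $\frac{61}{40}\sqrt\Lambda$. If $\Lambda>1$, the left side is at most $1\le\frac{61}{40}\sqrt\Lambda$. Finally,
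\[
\tfrac{61}{40}\sqrt\Lambda\le2\kappa+4\sqrt{(1+IH)\ln K/T}. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:samples}}\label{app:samples}

\begin{proof}
The choice of $T$ makes the second term in Theorem \ref{thm:main}(ii) at most $\epsilon/3$. The last step of a rollout from $\xi$ has law $\lambda^{\pi^k}$, so
\[
\EE\|\hat\lambda_i^k-\lambda_i^{\pi^k}\|_1\le\sqrt{X/B}\le\epsilon/3 .
\]

Now condition on $\pi^k$ and $r^k$, and fix $i$. Choose $\omega$ with $\|Q_i^k-\phi_i^\top\omega\|_\infty\le W$. Let $\hat\Sigma$ be the empirical second moment matrix of the features and $\hat\omega$ a least squares solution. By the matrix Chernoff bound \cite{tropp}, $\lambda_{\min}(\hat\Sigma)\ge\mu/2$ except with probability $d\,e^{-n\mu/8}$.

Given the design, each target equals $\phi_i^\top\omega$, plus a bias of size at most $W$, plus independent centered noise of variance at most $1/4$. Least squares projects the bias and the noise onto a subspace of dimension at most $d$. Hence the conditional mean of $\|\hat\Sigma^{1/2}(\hat\omega-\omega)\|$ is at most $W+\sqrt{d/(4n)}$. Clipping does not increase the error and keeps it at most $1$. Therefore
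\[
\EE\|\hat Q_i^k-Q_i^k\|_\infty\le W+\sqrt{2/\mu}\,\Big(W+\sqrt{d/(4n)}\Big)+d\,e^{-n\mu/8}.
\]
Multiply by $4NH$, and use $\mu\le1$ and $e^{-x}\le1/x$. The result is at most $10NHW/\sqrt\mu+\epsilon/6+\epsilon/9$. These bounds do not depend on $\pi^*$, so Theorem \ref{thm:main}(ii) gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Both constructions use a walk on $\cS=\{-L,\dots,L\}$ with $L^2\le H$. It starts at $0$, takes steps $\pm1$, and is absorbed at $\pm L$. Every agent has $o_i(s,a_i)=s$ and the same linear utility, with reward $1$ at $L$, reward $0$ at $-L$, and reward $1/2$ elsewhere. We call the conditional mean of a step its drift.

\begin{lemma}\label{lem:walk}
For $p\in(0,1)$ let $\Delta(p)=\frac12(1-L^2/H)\tanh(Lp)$. Zero drift gives utility $1/2$. Constant drift at least $p$ gives utility at least $1/2+\Delta(p)$. A policy whose drift is always at most $-p$ has utility at most $1/2-\Delta(p)$.
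\end{lemma}

\begin{proof}
Let $\mathsf t$ be the absorption time. The utility is $\frac12+\frac12\EE[\gamma^{\mathsf t}s^{\mathsf t}/L]$, which gives the first claim by symmetry.

Under drift $p$, reflecting a path that ends at $-L$ multiplies its probability by $((1+p)/(1-p))^L$, whatever its length. So the exit side is independent of $\mathsf t$, and
\[
\EE[s^{\mathsf t}/L]=\tanh(L\operatorname{artanh}p)\in[\tanh(Lp),\,Lp].
\]
Wald's identity gives $\EE\,\mathsf t=\EE[s^{\mathsf t}]/p\le L^2$. Hence $\EE\gamma^{\mathsf t}\ge1-L^2/H$, and the utility is at least $1/2+\Delta(p)$. By symmetry, drift $-p$ gives at most $1/2-\Delta(p)$.

Two walks with ordered drifts can be coupled so that their steps are ordered until one is absorbed. Their positions then stay ordered at all times. Since the reward is nondecreasing, the remaining claims follow.
\end{proof}

The signals below take values $\pm1$. For two such laws with means $x$ and $x'$, the $\chi^2$-divergence is $(x-x')^2/(1-x'^2)$.

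\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{1. Proof of (i).} Let $\theta^2=I/(2+I)$ and $L=\lfloor\sqrt{H/2}\rfloor\ge\sqrt{H/8}$. Agent $i\in\{1,2\}$ chooses $a_i\in\{0,1\}$, and $z_i$ has mean $\theta a_i$. We may take $I_i=\theta^2/(1-\theta^2)=I/2$. Given the signals, the step has mean
\[
\tfrac23\big(z_1z_2-\tfrac\theta4(z_1+z_2)\big)\in[-1,1].
\]
The drift is thus $0$ if both agents play $0$, $-\theta^2/6$ if exactly one plays $1$, and $\theta^2/3$ if both play $1$.

Let $\pi$ always play $(0,0)$. Its value is
\[
V(s)=\frac12+\frac{\sinh(\vartheta s)}{2\sinh(\vartheta L)},\qquad\cosh\vartheta=1/\gamma,
\]
which is strictly increasing in $s$. So $A_i(s,1)<0$ at every interior state, and each such state has positive occupancy. The derivative of $R$ in each interior probability $\pi_i(1|s)$ is therefore strictly negative. Actions at $\pm L$ have no effect. Hence $\pi$ is a local maximum, with $R(\pi)=1/2$.

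Since $\theta^2\ge2I/5$, Lemma \ref{lem:walk} shows that always playing $(1,1)$ gains at least
\[
\tfrac14\tanh(L\theta^2/3)\ge\tfrac14\tanh(I\sqrt H/22).
\]

\textbf{2. Proof of (ii).} We reduce from Max-Cut, which is NP-hard \cite{gjs}. Given a graph with $N$ vertices and $m$ edges, and $1\le k\le m$, the question is whether some cut has at least $k$ edges.

Fix an integer $\ell$ with $(1-1/\ell)\tanh\ell\ge1-2\delta$. For an integer $M\ge\sqrt{10N}$, chosen below, put
\[
\theta=1/M,\qquad L=2m\ell M^2,\qquad H=\ell L^2 .
\]
Each vertex is an agent with action $a_i\in\{\pm1\}$, and $z_i$ has mean $\theta a_i$. The environment draws a uniform edge $\{i,j\}$ and takes a step with mean
\[
\frac12\Big(\theta^2\Big(1-\frac{2k-1}m\Big)-z_iz_j\Big)\in[-1,1].
\]
If $\mathrm{cut}(a)$ counts the edges with $a_i\ne a_j$, the drift under $a$ is
\[
\frac{\theta^2}{2m}\big(2\,\mathrm{cut}(a)-2k+1\big).
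\]
Let $p=\theta^2/(2m)$. Then $Lp=\ell$ and $\Delta(p)\ge1/2-\delta$. If a cut of size at least $k$ exists, always playing it is a product policy with drift at least $p$. Its utility is at least $1-\delta$. Otherwise every joint action has drift at most $-p$, and $R^*\le\delta$.

We may take $I_i=4\theta^2/(1-\theta^2)\le5/M^2$. So $I\le1/2$ and
\[
I\sqrt H\le Z:=10Nm\ell^{3/2},
\]
where $Z$ does not depend on $M$. Choose $M=\lceil Z^{1/c}\rceil$. Since $H\ge M$, we get $I\le H^{-1/2+c}$, and $L$ and $H$ are polynomial in $N+m$. This proves NP-hardness.

Under ETH, Max-Cut has no $2^{o(N+m)}$-time algorithm. This follows from the sparsification lemma \cite{ipz} and the standard linear-size reductions from 3-SAT. Choose instead $M=10N\cdot2^{\lceil Z^{1/3}\rceil}$. Then $I\sqrt H\le(\log_2H)^3$, and the instance has size $2^{\cO((N+m)^{2/3})}$. A polynomial-time algorithm would contradict ETH.
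\end{proof}

The same walk shows that control matters below the threshold. Let the step equal a single signal with mean $\pm\theta$, so that $I$ is of order $\theta^2$. If $IH\to\infty$, choose $1/\theta\ll L\ll\sqrt H$. By Lemma \ref{lem:walk}, the utilities of the two constant policies tend to $0$ and $1$.

\section{Proof of Theorem \ref{thm:additive}}\label{app:additive}

\begin{proof}
Rescale the state by $h^{-1/2}$. The dynamics become $s'=s+m(s,a)+\zeta$, with $\zeta$ standard Gaussian, $\|m_i\|^2\le hU_i^2$ and $\|m\|^2\le J$. Assumption \ref{as:influence} holds with $I_i=8hU_i^2$. We show that, for every product policy $\pi$, all local rewards and every $\pi^*$,
\begin{equation}\label{eq:improved}
H\,\EE_{\lambda^*}|\cD_{s,a}V|\le\kappa\big(1+\sqrt H\,\bar\sigma\big).
\end{equation}
Using \eqref{eq:improved} in place of \eqref{eq:average} adds $\kappa$ to each bound in Appendix \ref{app:main}, which proves the theorem. Below, $\lesssim$ hides universal constants.

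\textbf{1. Smoothing.} Let $G\varphi(s)=\EE\varphi(s+\zeta)$ and $f=V-GV$, so $|f|\le1$. Put $n=\lfloor\min\{H,1/(4J\ln H)\}\rfloor$. Then
\[
V=\sum_{k=0}^{n-1}G^kf+G^nV .
\]
Given $(s,a)$, let $y^1=s'$, and obtain $y^{k+1}$ from $y^k$ by adding an independent standard Gaussian. The quantity $\cD_{s,a}G^k\varphi$ is the interaction error of $\varphi$ in the model with noise variance $k+1$. That model has influence at most $8J/(k+1)$. So Lemma \ref{lem:interaction}(i) gives
\begin{equation}\label{eq:smooth}
|\cD_{s,a}G^k\varphi|\le\frac{8J}{k+1}\sqrt{\Var[\varphi(y^{k+1})|s,a]} .
\end{equation}

\textbf{2. One-step bounds.} The Bellman equation gives $|V(s)-\EE_\pi V|\le\alpha$. The next-state law under $\pi$ and the law of $s+\zeta$ both have $\chi^2$-divergence $\lesssim J$ from the next-state law under any $a$. By Cauchy--Schwarz, for every $(s,a)$,
\begin{equation}\label{eq:onestep}
|f(s)|+|\EE_aV-V(s)|\lesssim\alpha+\sqrt J\,\sigma(s,a).
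\end{equation}

\textbf{3. Bounds along the comparator.} Draw $(s^0,a^0)\sim\lambda^*$ and continue the MDP, drawing each action from its conditional law given the state under $\lambda^*$. By \eqref{eq:flow} and induction, the law of $(s^k,a^k)$ is at most $\gamma^{-k}\lambda^*$. For $k\le n+1\le H+1$ this is at most $8\lambda^*$. Thus \eqref{eq:onestep} gives
\begin{equation}\label{eq:m1}
\EE f(s^k)^2\lesssim\alpha^2+J\bar\sigma^2\qquad(k\le n+1).
\end{equation}
Split the increments of $V(s^k)$ into martingale differences and conditional means. Using \eqref{eq:onestep} and $(n+1)J\le1$,
\begin{equation}\label{eq:m2}
\EE\big(V(s^{n+1})-V(s^0)\big)^2\lesssim(n+1)\bar\sigma^2+(n+1)^2(\alpha^2+J\bar\sigma^2)\lesssim(n+1)\bar\sigma^2+(n+1)^2\alpha^2 .
\end{equation}

\textbf{4. Change of measure.} Let $\PP_*$ be the law of the path in Step 3 up to time $n+1$. Let $\PP_0$ draw actions in the same way but omit the drift after the first step. Under $\PP_0$, the states have the law of $(s^0,y^1,\dots,y^{n+1})$. If $n=0$ the two laws coincide. Otherwise, with $m^k=m(s^k,a^k)$,
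\[
\ln\frac{d\PP_0}{d\PP_*}=-\sum_{k=1}^n\ip{m^k,s^{k+1}-s^k}+\frac12\sum_{k=1}^n\|m^k\|^2 .
\]
The second term is at most $1$. Under $\PP_0$, the first is a martingale with conditionally Gaussian increments of variance at most $J$. It exceeds $1$ with probability at most $e^{-1/(2nJ)}\le\alpha^2$. Hence every path functional $Y\in[0,1]$ satisfies
\[
\EE_0Y\le e^2\,\EE_*Y+\alpha^2 .
\]
It follows that \eqref{eq:m1} and \eqref{eq:m2} also hold with $y^k$ in place of $s^k$ for $k\ge1$.

\textbf{5. Conclusion.} Apply \eqref{eq:smooth} to each term of the decomposition of $V$. Average over $\lambda^*$ and use Jensen's inequality with Step 4:
\[
\EE_{\lambda^*}|\cD_{s,a}V|\lesssim J\sum_{k=1}^n\frac{\alpha+\sqrt J\,\bar\sigma}k+J\Big(\frac{\bar\sigma}{\sqrt{n+1}}+\alpha\Big)\lesssim J\ln H\,\big(\alpha+\sqrt{J+\alpha}\,\bar\sigma\big).
\]
The last step uses $n\le H$ and $1/(n+1)\le\alpha+4J\ln H$. Multiplying by $H$ gives \eqref{eq:improved}.
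\end{proof}

\end{document}
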